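# The exact price of tractability in chance-constrained programming under decision-dependent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** We consider data-driven programs with many individual chance constraints, whose scenario weights may depend on the decision. Liu et al. (2026) show that, once the weights are fixed, such a program is convex if its scenario regions are nested. We ask how much reliability a polynomial-time method must give up outside that case.

**Methodology/results:** The answer is the product of two numbers: the Helly dimension $\nu$ of the scenario regions, and the largest factor $\Gamma$ by which a decision can change a probability. Convexifying a chance constraint of risk $\alpha$ raises its risk to at most $\nu\Gamma\alpha$. For polyhedral constraints with fixed $\nu$, this gives a polynomial-time algorithm that attains this risk at no more than the optimal cost. Conversely, for every polyhedral constraint function with a non-binding scenario and every small $\alpha$, any risk in $[\alpha,\nu\Gamma\alpha)$ is NP-hard to attain, even for one percent of the constraints. When the weights are fixed, the algorithm is also optimal for each distribution separately.

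**Managerial implications:** The safety margin needed for fast, reliable planning can be computed from the form of a requirement and the strength of decision dependence. Unless P = NP, neither more data nor a better algorithm reduces it in the worst case.

**Key words:** Chance-Constrained Programming, Decision-dependent Uncertainty, Contextual Optimization, Helly Dimension, Hardness of Approximation

## 1. Introduction

A chance-constrained program limits the probability that a decision fails. In its contextual version, that probability is estimated from past observations resembling the present situation. When the decision shifts the distribution of outcomes, as a price shifts demand, the relevant observations change with the decision. Liu et al. (2026) treat this setting with Contextual Cluster Weights (CCW), which put equal weight on a cluster of observations near the current decision and context.

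For a context $x$, the programs studied here have the form

$$
\min_{z\in\mathcal Z}\ L(z\mid x)\qquad\text{s.t.}\qquad \mathbb P_{z,x}\big(\psi(T_\xi z,Y_\xi)\le 0\big)\ge 1-\alpha,\quad \xi=1,\dots,\Xi. \tag{1}
$$

The function $\psi$ describes a type of requirement, such as a profit target or a service level. The affine map $T_\xi$ selects the decisions entering the $\xi$-th requirement. There may be one requirement for each product, store or period, so $\Xi$ is part of the input.

Liu et al. list the uncertainty-affecting decisions in advance. They prove that the remaining feasible region is convex if the regions $\{u:\psi(u,y)\le0\}$ are convex and nested. Otherwise they use a mixed-integer program. This leaves three questions.

First, how far does convexity extend? Nestedness is sufficient, but it says nothing about how badly convexity can fail for other requirements.

Second, what can be computed when convexity fails? A practitioner would often accept a higher risk, or plan with a safety margin, in exchange for a fast algorithm. NP-hardness of exact optimization does not tell us how large that margin must be.

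Third, what does decision dependence cost when the decisions cannot be listed? Liu et al. leave continuous uncertainty-affecting decisions open.

We answer these questions with two parameters. The *Helly dimension* $\nu$ is the largest number of scenarios that can be needed to rule out a convex set of decisions. The *distortion* $\Gamma$ bounds the ratio between the probabilities of an event under two decisions. Under the conditions of Theorem 4, and unless P = NP,

$$
\text{risk }\beta\text{ is attainable in polynomial time whenever risk }\alpha\text{ is feasible}\quad\Longleftrightarrow\quad \beta\ge\nu\,\Gamma\,\alpha .
$$

The result has three parts.

First, every point in the convex hull of a chance-constrained set has risk at most $\nu\Gamma\alpha$, and this is sharp for each constraint function (Theorem 1). The proof is topological and does not involve the dimension of the decision or of the uncertainty. The nestedness lemma of Liu et al. falls under the case $\nu=\Gamma=1$.

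Second, one can optimize over the intersection of these convex hulls in polynomial time for fixed $\nu$, however many variables and constraints there are (Theorem 2).

Third, no polynomial-time algorithm improves on convexification unless P = NP (Theorem 3). This holds for each fixed constraint function and each fixed distribution, subject to mild regularity conditions, even if the algorithm knows the distribution and ignores the objective.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the convexity results, and Section 5 gives the algorithm and the matching lower bound. Section 6 applies them to newsvendor problems, and Section 7 concludes. Proofs are in the Electronic Companion.

## 2. Relevant Literature

Two streams of work are relevant: the geometry of chance constraints, and the complexity of satisfying them.

### 2.1. Convexity of Chance Constraints

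Classical convexity theorems restrict the distribution, for example to be log-concave (Prékopa 1995). Empirical distributions do not meet such conditions. A common response is to replace the constraint by a convex inner approximation (Nemirovski and Shapiro 2006); see Chen and Jiang (2026) for a recent refinement.

Liu et al. (2026, Lemma 4) restrict the scenario regions instead. Their Proposition EC.1, which is our starting point, needs only that any two regions have a convex union. We prove its converse and extend it to a sharp bound for every family of closed convex regions. Two other cases of the upper bound are elementary: Carathéodory's theorem gives the factor $n+1$ in $\mathbb R^n$, and the union bound gives the factor $J$ for $J$ rows with random right-hand sides. Neither identifies the correct factor for a general constraint function.

Helly's dimension is known to control the sample size of the scenario approach (Calafiore 2010). Schildbach et al. (2013) and Zhang et al. (2015) bound it for structured constraints. We show that its worst case over objectives and deterministic constraints also determines computational approximability. Our geometric tools are the intersection theorem of Klee (1951) and Berge (1959), and a combination of centerpoints with a fixed-point argument that resembles the proof of Amenta et al. (2000) for regression depth.

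### 2.2. Complexity of Chance Constraints

Luedtke et al. (2010) prove NP-hardness for joint chance constraints with random right-hand sides. Xie and Ahmed (2020) prove inapproximability and give bicriteria approximations for covering problems. Ahmed et al. (2017) develop Lagrangian relaxations. These results do not give matching bounds on the attainable risk for a prescribed constraint function.

The closest classification is due to Bodirsky et al. (2012). Adding to linear programming a semialgebraic relation that is not essentially convex, with rational witnesses, makes exact feasibility NP-hard. For semialgebraic sets, this gives the case of Theorem 3 in which $\beta=\alpha$ and all constraints must hold. We determine how far the risk must be relaxed before hardness ends. Our reduction uses the Label Cover method familiar from promise constraint satisfaction (Austrin et al. 2017, Barto et al. 2021). Brakensiek and Guruswami (2019) study related problems lying between 0/1 and linear programming.

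Our algorithm combines two known techniques: enumeration of small bases, as in optimization with few violated constraints (Matoušek 1995), and the equivalence of optimization and separation (Grötschel et al. 1988). What is new is its risk guarantee and the optimality of that guarantee.

## 3. Preliminaries

We fix the context and omit it. Let $\mathcal U\subseteq\mathbb R^n$ be a closed convex set with more than one point, and let $\psi:\mathcal U\times\mathcal Y\to\mathbb R$. The *region* of a scenario $y$ is

$$S(y)=\{u\in\mathcal U:\psi(u,y)\le0\}.$$

A *law* is a family $P=(P_u)_{u\in\mathcal U}$ of probability measures on $\mathcal Y$. Its risk function and feasible set are

$$V_P(u)=P_u\{y:u\notin S(y)\},\qquad F_P(\alpha)=\{u\in\mathcal U:V_P(u)\le\alpha\}.$$

Given affine maps $T_\xi:\mathcal Z\to\mathcal U$ and a law $P^\xi$ for each constraint, we write (1) as

$$L^*(\alpha)=\inf\{L(z):z\in\mathcal Z,\ V_{P^\xi}(T_\xi z)\le\alpha\text{ for }\xi=1,\dots,\Xi\}. \tag{2}$$

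We use a common $\psi$ and $\alpha$ for brevity. The upper bounds are proved one constraint at a time, so both may vary with $\xi$.

**Definition 1 (Distortion).** A law has distortion at most $\Gamma\ge1$ if $P_u(A)\le\Gamma P_{u'}(A)$ for all events $A$ and all $u,u'\in\mathcal U$.

Thus $\Gamma=1$ means that the law does not depend on $u$. This case covers the solution framework of Liu et al. There the uncertainty-affecting decision ranges over an explicit finite list $\mathcal Z_1$, and each entry fixes a cluster. One solves (2) for each entry, with the uniform law on its cluster. The case $\Gamma>1$ lets the weights vary with the continuous decisions as well.

**Definition 2 (Helly dimension).** A finite set $I\subseteq\mathcal Y$ *blocks* a set $C$ if $C\cap\bigcap_{y\in I}S(y)=\emptyset$. It blocks $C$ *minimally* if no proper subset of $I$ blocks $C$. The Helly dimension $\nu$ of $\psi$ is the largest size of a set that minimally blocks some compact convex $C\subseteq\mathcal U$.

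Helly's theorem gives $\nu\le n+1$. Nested regions have $\nu\le1$ in every dimension.

**Definition 3 (Hull risk).** The hull risk of a law is

$$H_P(\alpha)=\sup\{V_P(u):u\in\operatorname{conv}F_P(\alpha)\},$$

with $H_P(\alpha)=0$ if $F_P(\alpha)$ is empty.

**Definition 4 ($(\alpha,\beta)$-algorithm).** For $\beta\ge\alpha$, an $(\alpha,\beta)$-algorithm takes any feasible instance of (2) and returns $z\in\mathcal Z$ with $L(z)\le L^*(\alpha)$ and $V_{P^\xi}(T_\xi z)\le\beta$ for all $\xi$.

If $\beta$ is the risk a firm can tolerate, then $\beta/\alpha$ is the safety margin the algorithm needs.

## 4. Convexity Results

We state two assumptions and then determine the worst-case hull risk.

### 4.1. Assumptions

**Assumption 1 (Convex regions).** *Every $S(y)$ is closed and convex, and some $S(y)$ differs from $\mathcal U$. The sets $\{y:u\notin S(y)\}$ are measurable.*

This assumption is in force throughout, and it implies $\nu\ge1$. No smoothness is required of $\psi$ or of the law.

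**Assumption 2 (Non-binding scenario).** *There is a scenario $y_0$ with $S(y_0)=\mathcal U$.*

Zero demand is such a scenario for a service-level requirement. We use this assumption only for lower bounds, and Proposition 1 removes it when $\Gamma=1$.

### 4.2. The Risk of the Convex Hull

A *witness of size $r$* consists of scenarios $y_1,\dots,y_r$, points $u_1,\dots,u_r\in\mathcal U$, and a point $m\in\operatorname{conv}\{u_1,\dots,u_r\}$ such that

$$u_j\in S(y_i)\quad\text{for all }i\ne j,\qquad m\notin S(y_i)\quad\text{for all }i.$$

Each $u_j$ fails in one of these scenarios, while their mixture $m$ fails in all of them.

**Lemma 1 (Witnesses).** *If $r\ge1$ scenarios minimally block a compact convex set $C\subseteq\mathcal U$, they belong to a witness of size $r$ whose points lie in $C$. The largest size of a witness is $\nu$.*

So mixing decisions can multiply risk by $\nu$. The difficulty is to show that mixing arbitrarily many decisions, with overlapping failures, cannot do worse.

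**Lemma 2 (Reweighting).** *Let $u_1,\dots,u_r\in\mathcal U$ and $m\in\operatorname{conv}\{u_1,\dots,u_r\}$. There is a probability vector $\lambda$ such that*

$$\mathbb I\{m\notin S(y)\}\le\nu\sum_{j=1}^r\lambda_j\,\mathbb I\{u_j\notin S(y)\}\qquad\text{for every }y\in\mathcal Y. \tag{3}$$

The coefficients that express $m$ as a mixture do not satisfy (3) in general. We obtain $\lambda$ by showing that every point of the hull is a centerpoint for some weighting of $u_1,\dots,u_r$.

The next result is sharp at all risk levels $\alpha>0$ satisfying

$$\nu\alpha\le1\ \text{ if }\Gamma=1,\qquad\quad \nu(\Gamma+1)\alpha\le1\ \text{ if }\Gamma>1. \tag{4}$$

**Theorem 1 (Sharp convexification bound).** *Every law of distortion at most $\Gamma$ satisfies*

$$\operatorname{conv}F_P(\alpha)\subseteq F_P(\nu\Gamma\alpha).$$

*If Assumption 2 and (4) hold, then $H_P(\alpha)=\nu\Gamma\alpha$ for some such law supported on $\nu+1$ scenarios.*

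In particular, we can say exactly when convexity holds regardless of the data.

**Corollary 1 (Distribution-free convexity).** *Under Assumption 2, the following are equivalent.*

1. *For some $\alpha\in(0,1)$, the set $F_P(\alpha)$ is convex for every decision-independent law.*
2. *The same holds for every $\alpha\in(0,1)$.*
3. *$S(y)\cup S(y')$ is convex for all $y,y'$.*
4. *$\nu=1$.*

Without a non-binding scenario, the answer changes slightly. Define $\nu_0$ as in Definition 2, but allow only sets $C$ contained in some region $S(y)$.

**Proposition 1 (Removing Assumption 2).** *We have $\nu_0\in\{\nu-1,\nu\}$. Over decision-independent laws,*

$$\max_P H_P(\alpha)=\begin{cases}\nu_0\alpha,&0<\alpha<1/\nu,\\ 1,&1/\nu\le\alpha\le1,\end{cases}$$

*and a finitely supported law attains the maximum.*

## 5. Solution Framework

We now turn Theorem 1 into an algorithm and show that the algorithm is optimal. To measure running time in the usual bit model, we specify the input.

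**Assumption 3 (Polyhedral input).** *The set $\mathcal U$ and all regions $S(y)$ are rational polyhedra. An instance lists a rational polytope $\mathcal Z$, rational maps $T_\xi$, and an objective $L$ that is a sum of maxima of rational affine functions. Each $P^\xi$ is supported on at most $k$ scenarios $y_{\xi i}$, whose regions are listed by their inequalities. The instance also gives rational numbers $w_{\xi i}\ge0$ with*

$$w_{\xi i}\le P^\xi_u(\{y_{\xi i}\})\le\Gamma w_{\xi i}\qquad\text{for all }u\in\mathcal U.$$

For a law of distortion at most $\Gamma$, the numbers $\inf_uP^\xi_u(\{y_{\xi i}\})$ satisfy these inequalities. The algorithm needs no other information about how the weights vary. When $\Gamma=1$, the $w_{\xi i}$ are the weights themselves.

### 5.1. The Hull Relaxation

For each constraint, let

$$G_\xi=\Big\{z\in\mathcal Z:\sum_i w_{\xi i}\,\mathbb I\{T_\xi z\notin S(y_{\xi i})\}\le\alpha\Big\}.$$

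The *hull relaxation* convexifies these sets separately:

$$\min\ L(z)\qquad\text{s.t.}\qquad z\in\operatorname{conv}G_\xi,\quad\xi=1,\dots,\Xi. \tag{5}$$

Each $G_\xi$ may be a union of exponentially many polytopes. A linear function can nevertheless be minimized over it by examining sets of at most $\nu$ scenarios, and this is enough to solve (5).

**Theorem 2 (Algorithm).** *Under Assumption 3, problem (5) can be solved exactly in time $(k+1)^\nu$ times a polynomial in the input size. If (2) is feasible, then so is (5), and each optimal solution $\hat z$ satisfies*

$$L(\hat z)\le L^*(\alpha),\qquad V_{P^\xi}(T_\xi\hat z)\le\nu\Gamma\alpha\quad\text{for all }\xi.$$

*When $\Gamma=1$, it also satisfies $V_{P^\xi}(T_\xi\hat z)\le H_{P^\xi}(\alpha)$.*

### 5.2. Optimality of Convexification

Theorem 1 limits what a convex relaxation can guarantee. The next theorem extends that limit to all polynomial-time methods. The constraint function and the law are fixed, and only the linear coupling between constraints varies.

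**Theorem 3 (Hardness for each law).** *Fix $\psi$, a law $P$ and a level $\alpha$. Suppose that $V_P$ is lower semicontinuous and that rational points are dense in $F_P(\alpha)$. Let $\alpha\le\beta<H_P(\alpha)$ and $0<\eta<1$. Given a rational polytope $\mathcal Z$ and rational linear maps $T_1,\dots,T_\Xi:\mathcal Z\to\mathcal U$, it is NP-hard to distinguish the following cases.*

*(a) Some $z\in\mathcal Z$ has $V_P(T_\xi z)\le\alpha$ for all $\xi$.*

*(b) Every $z\in\mathcal Z$ has $V_P(T_\xi z)\le\beta$ for at most $\eta\Xi$ indices $\xi$.*

*Unless P = NP, these instances admit no polynomial-time $(\alpha,\beta)$-algorithm, even with $L=0$.*

For decision-independent laws, lower semicontinuity follows from Fatou's lemma. The density condition holds if $F_P(\alpha)$ is a finite union of rational polyhedra or is the closure of its interior.

Combining Theorems 1–3 gives the main result.

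**Theorem 4 (Exact threshold).** *Fix any $\psi$ satisfying Assumptions 1–3, rational $\Gamma$ and $\alpha$ satisfying (4), and $\beta\ge\alpha$. Unless P = NP, instances of distortion at most $\Gamma$ admit a polynomial-time $(\alpha,\beta)$-algorithm if and only if*

$$\beta\ge\nu\,\Gamma\,\alpha.$$

*For $\Gamma=1$, hardness already holds with equal weights on one fixed cluster. In that case Assumption 2 and (4) can also be dropped, and the threshold is then the value in Proposition 1.*

### 5.3. Guarantees under the True Law

The worst-case factor need not be paid on a particular problem. Consider again a finite list $\mathcal Z_1$. For each entry, suppose the true laws do not depend on the remaining decisions, and estimate them by cluster weights.

**Proposition 2 (Adaptation to the true law).** *Suppose the true problem is feasible at level $\alpha$. Suppose also that, uniformly over all decisions, the estimated risks have error at most $\varepsilon$ and the estimated objective has error at most $\varepsilon'$. Solve the estimated relaxation (5) at level $\alpha+\varepsilon$ for each entry of $\mathcal Z_1$, and keep the best solution. Its true cost is at most $L^*(\alpha)+2\varepsilon'$. Its $\xi$-th true risk is at most*

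$$H_{P^\xi}(\alpha+2\varepsilon)\le\nu(\alpha+2\varepsilon),$$

*where $P^\xi$ is the true law at the selected entry.*

The hypothesis is the uniform-in-decision consistency studied by Liu et al. Since $H_P$ is nondecreasing, $H_P(\alpha+2\varepsilon)\to H_P(\alpha)$ as $\varepsilon\to0$ for all but countably many $\alpha$. So the method approaches, from data alone, the limit that Theorem 3 imposes on algorithms that know the law. If the true feasible sets are convex, its risk is at most $\alpha+2\varepsilon$, even when the estimated sets are nonconvex.

## 6. Illustrative Example: Newsvendor Problems

### 6.1. Fixed Prices

We first compute the Helly dimension of several common requirements.

**Proposition 3 (Values of $\nu$).**

1. *If every family of regions that are pairwise incomparable under inclusion has at most $w$ members, then $\nu\le w$.*
2. *A joint service level for $J$ products, $S(d)=\{q\in\mathbb R^J_+:q\ge d\}$ with $d\in\mathbb Q^J_+$, has $\nu=J$.*
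3. *A random budget constraint, $S(y)=\{u\in\mathbb R^n:y^\top u\le1\}$ with $y\in\mathbb Q^n$, has $\nu=n$.*

The upper bounds in parts 2 and 3 correspond to those of Zhang et al. (2015). In both cases the zero scenario is non-binding, so Theorem 4 applies.

For example, suppose a retailer promises each store that a bundle of $J$ products will be in stock. Imposing risk $\alpha$ on each product separately gives risk at most $J\alpha$ for the bundle. By Theorem 4, no polynomial-time method has a better worst-case guarantee than this union bound. With two products, even if a plan with 5% risk at every store exists, it is NP-hard to find one with 9.9% risk at 1% of the stores.

### 6.2. Continuous Prices

Let the unit cost and salvage value be $c>s$. With price $p$, order $q$ and demand $d$, the loss is

$$l(p,q;d)=-(p-c)q+(p-s)\max\{q-d,0\}.$$

Take $(p,q)\in\mathcal U=[\underline p,\bar p]\times[0,\bar q]$, where $c<\underline p<\bar p$, $\bar q>0$, and all parameters are rational. Requiring a nonnegative profit gives

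$$S(d)=\{(p,q)\in\mathcal U:(c-s)q\le(p-s)d\}.$$

These regions are nested and jointly convex in $(p,q)$, so $\nu=1$. Any hardness must therefore come from decision dependence.

Fix a rational $p_0\in(\underline p,\bar p)$, and let $\Gamma>1$ and $(\Gamma+1)\alpha\le1$. Let demand be either $0$ or $\bar q$. It is $0$ with probability $\alpha$ when $p\le p_0$, and with probability $\Gamma\alpha$ when $p>p_0$. This law has distortion $\Gamma$, demand falls with price, and the weights are those of a tree with one split. Here

$$F_P(\alpha)=\{p\le p_0\}\cup\{q=0\},\qquad H_P(\alpha)=\Gamma\alpha.$$

The risk function is lower semicontinuous, so Theorem 3 applies. For many such products, with prices and orders linked by linear constraints, the threshold is exactly $\Gamma\alpha$. If demand is always zero above $p_0$, then $H_P(\alpha)=1$ and no risk below one can be guaranteed.

Thus, unless P = NP, the tractability of nested constraints does not extend to many continuous uncertainty-affecting decisions. What remains is the factor-$\Gamma$ guarantee of Theorem 2. That guarantee covers feasibility and convex piecewise-linear objectives. It does not cover expected profit, which is not concave in $(p,q)$.

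## 7. Conclusion

We have determined how much risk a polynomial-time method must accept in programs with many chance constraints. The geometry of the scenarios contributes the factor $\nu$, decision dependence contributes $\Gamma$, and the two multiply. The hull relaxation attains this product, and any improvement is NP-hard.

Three questions remain. First, our running time is exponential in $\nu$, and we do not know whether the same risk is attainable in time polynomial in $\nu$. Second, the hard instances use general linear coupling, so special couplings may permit smaller margins. Third, continuous decision dependence can make the objective nonconvex too, and the joint trade-off between cost and risk is then open.

---

# Electronic Companion

## EC.1. Proofs

Write $[r]=\{1,\dots,r\}$, and let $\Delta_r$ be the simplex of probability vectors on $[r]$. We recall three published results.

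**KKM lemma** (Knaster et al. 1929). *Let $K_1,\dots,K_r\subseteq\Delta_r$ be closed. If each $\lambda\in\Delta_r$ lies in some $K_j$ with $\lambda_j>0$, then $\bigcap_jK_j\ne\emptyset$.*

**Optimization and separation** (Grötschel et al. 1988, Lemma 6.2.4 and Theorem 6.4.9). *For rational polyhedra with a given bound on facet or vertex complexity, exact linear optimization and exact separation reduce to one another in time polynomial in that bound, the dimension and the size of the query.*

**Label Cover** (Arora et al. 1998, Raz 1998; see Feige 1998 for regular instances). *For every $\tau\in(0,1)$ there is an integer $R$ for which the following problem is NP-hard. The input is a bipartite graph $(A,A',E)$ in which all vertices of $A$ have the same positive degree, with a map $\pi_{ab}:[R]\to[R]$ on each edge. A labeling $\ell$ satisfies the edge $ab$ if $\pi_{ab}(\ell_a)=\ell_b$. One must distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\tau$.*

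We use the KKM lemma in the following standard form.

**Lemma EC.1.** *Let $f:\Delta_r\to\Delta_r$ be continuous, with $f_j(\lambda)=0$ whenever $\lambda_j=0$. Then $f$ is onto.*

*Proof.* Fix $\mu\in\Delta_r$ and put $K_j=\{\lambda:f_j(\lambda)\ge\mu_j\}$. If $\lambda$ has support $J$, then $\sum_{j\in J}f_j(\lambda)=1\ge\sum_{j\in J}\mu_j$. Hence $\lambda\in K_j$ for some $j\in J$. The KKM lemma gives $\lambda$ with $f(\lambda)\ge\mu$ in every coordinate. Both vectors sum to one, so they are equal. Q.E.D.

### EC.1.1. Proof of Lemma 1

This is a form of the Klee–Berge theorem, and we include a proof. Let $y_1,\dots,y_r$ block $C$ minimally. By minimality, we can choose $u_j\in C\cap\bigcap_{i\ne j}S(y_i)$ for each $j$. If $r=1$, take $m=u_1$. Otherwise all the regions $S(y_i)$ are nonempty. Put $u(\mu)=\sum_j\mu_ju_j$ and

$$f_i(\mu)=\frac{\operatorname{dist}(u(\mu),S(y_i))}{\sum_{j}\operatorname{dist}(u(\mu),S(y_j))},\qquad\mu\in\Delta_r.$$

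The denominator is positive because the regions are closed and have no common point in $C$. If $\mu_i=0$, then $u(\mu)\in S(y_i)$ by convexity, so $f_i(\mu)=0$. By Lemma EC.1, $f(\mu)=(1/r,\dots,1/r)$ for some $\mu$. The point $m=u(\mu)$ lies in none of the regions, which completes the witness.

Conversely, take a witness of size $r$, with $m=\sum_j\mu_ju_j$, and put $C=\operatorname{conv}\{u_1,\dots,u_r\}$. No proper subset of its scenarios blocks $C$. Suppose a point $v=\sum_j\gamma_ju_j$, with $\gamma\in\Delta_r$, lay in all $r$ regions. Let $t=\min\{\mu_j/\gamma_j:\gamma_j>0\}$, attained at $j=i$. Then

$$m=tv+\sum_{j\ne i}(\mu_j-t\gamma_j)u_j$$

is a convex combination of points of $S(y_i)$, a contradiction. So the scenarios block $C$ minimally, and $r\le\nu$. Q.E.D.

### EC.1.2. Proof of Lemma 2

Put $u(\gamma)=\sum_j\gamma_ju_j$, and fix $\mu\in\Delta_r$ with $m=u(\mu)$. For each scenario, let $M_y=\{j:u_j\notin S(y)\}$. For $\theta\in\Delta_r$, write $\theta(M_y)=\sum_{j\in M_y}\theta_j$.

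*Step 1: every weighting has a centerpoint.* Fix $\theta\in\Delta_r$ and let

$$C_\theta=\operatorname{conv}\{u_j:\theta_j>0\},\qquad\mathcal Y_\theta=\{y:\theta(M_y)<1/\nu\}.$$

For any $\nu$ or fewer scenarios in $\mathcal Y_\theta$, the union of their sets $M_y$ has $\theta$-weight below one. Some $u_j$ with $\theta_j>0$ therefore lies in all their regions. By Definition 2, no finite subset of $\mathcal Y_\theta$ blocks $C_\theta$. By compactness, some point of $C_\theta$ lies in $S(y)$ for every $y\in\mathcal Y_\theta$. Thus there is $g(\theta)\in\Delta_r$ such that

$$g_j(\theta)=0\ \text{ if }\theta_j=0,\qquad u(g(\theta))\in S(y)\ \text{ if }\theta(M_y)<1/\nu. \tag{EC.1}$$

*Step 2: a continuous approximation.* Fix $\epsilon>0$. The relatively open sets

$$O_\theta=\{\lambda\in\Delta_r:\|\lambda-\theta\|_1<\epsilon,\ \lambda_j>0\text{ whenever }\theta_j>0\}$$

cover $\Delta_r$. Choose a finite subcover $O_{\theta^1},\dots,O_{\theta^N}$ and a continuous partition of unity $\varphi_1,\dots,\varphi_N$, with $\varphi_t=0$ outside $O_{\theta^t}$. Define

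$$f(\lambda)=\sum_{t=1}^N\varphi_t(\lambda)\,g(\theta^t).$$

If $\lambda_j=0$ and $\varphi_t(\lambda)>0$, then $\theta^t_j=0$, and so $g_j(\theta^t)=0$. Hence Lemma EC.1 applies, and $f(\lambda^\epsilon)=\mu$ for some $\lambda^\epsilon\in\Delta_r$.

*Step 3: passing to the limit.* Suppose $\lambda^\epsilon(M_y)\le1/\nu-\epsilon$. Every $t$ with $\varphi_t(\lambda^\epsilon)>0$ then has $\theta^t(M_y)<1/\nu$. By (EC.1) and convexity,

$$m=\sum_t\varphi_t(\lambda^\epsilon)\,u(g(\theta^t))\in S(y).$$

Consequently $m\notin S(y)$ implies $\lambda^\epsilon(M_y)>1/\nu-\epsilon$. Let $\lambda$ be a limit point of $\lambda^\epsilon$ as $\epsilon\to0$. Then $\lambda(M_y)\ge1/\nu$ for every $y$ with $m\notin S(y)$, which is (3). Q.E.D.

### EC.1.3. Proof of Theorem 1

Let $m$ be a convex combination of points $u_j\in F_P(\alpha)$. Integrating (3) against $P_m$ gives

$$V_P(m)\le\nu\sum_j\lambda_jP_m\{y:u_j\notin S(y)\}\le\nu\Gamma\sum_j\lambda_jV_P(u_j)\le\nu\Gamma\alpha.$$

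For sharpness, take a witness of size $\nu$. If $\nu\ge2$, each $u_j$ lies in one of its regions and so differs from $m$. If $\nu=1$, the nonempty, relatively open set $\mathcal U\setminus S(y_1)$ contains a nondegenerate segment. In that case, use its endpoints as the points $u_j$ and its midpoint as $m$.

In both cases, $m$ is in the convex hull of points $u_j\ne m$, each of which misses at most one of $S(y_1),\dots,S(y_\nu)$. Choose an open rational box $B$ that contains $m$, contains no $u_j$, and meets none of these regions. For $i\in[\nu]$, set

$$P_u(\{y_i\})=\begin{cases}\Gamma\alpha,&u\in B,\\ \alpha,&u\notin B,\end{cases} \tag{EC.2}$$

and put the remaining mass on $y_0$. That mass is nonnegative by (4). The distortion is at most $\Gamma$ provided that $1-\nu\alpha\le\Gamma(1-\nu\Gamma\alpha)$. This inequality is equivalent to $(\Gamma-1)\big(1-\nu(\Gamma+1)\alpha\big)\ge0$, which holds by (4). Finally, $V_P(u_j)\le\alpha$ for all $j$, and $V_P(m)=\nu\Gamma\alpha$. Q.E.D.

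### EC.1.4. Proof of Corollary 1

Theorem 1 gives $4\Rightarrow2$, and $2\Rightarrow1$ is immediate.

For $1\Rightarrow3$, suppose the segment from $u\in S(y)$ to $u'\in S(y')$ contains a point $m$ outside both regions. Put mass $\min\{\alpha,1/2\}$ on each of $y$ and $y'$, and the rest on $y_0$. Then $u,u'\in F_P(\alpha)$, while $V_P(m)=\min\{2\alpha,1\}>\alpha$.

For $3\Rightarrow4$, suppose $y_1,\dots,y_\nu$ block $C$ minimally and $\nu\ge2$. Then $y_1,y_2$ minimally block $C\cap\bigcap_{i\ge3}S(y_i)$. Lemma 1 gives a witness of size two, which shows that $S(y_1)\cup S(y_2)$ is not convex. Q.E.D.

### EC.1.5. Proof of Proposition 1

Clearly $\nu_0\le\nu$. If $y_1,\dots,y_\nu$ block $C$ minimally, then $y_1,\dots,y_{\nu-1}$ block $C\cap S(y_\nu)$ minimally. So $\nu_0\ge\nu-1$.

If $\alpha\ge1/\nu$, the uniform law on the scenarios of a witness of size $\nu$ has hull risk one. Now let $\alpha<1/\nu$. If $\nu_0=0$, taking $C$ to be a single point shows that all regions coincide, and the hull risk is zero. So assume $\nu_0\ge1$.

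Lemma 1 gives a witness of size $\nu_0$ whose points lie in some region $S(\bar y)$. Put mass $\alpha$ on each of its scenarios and the rest on $\bar y$. This law has hull risk at least $\nu_0\alpha$.

The upper bound is Theorem 1 when $\nu_0=\nu$. Suppose $\nu_0=\nu-1$, and let $u_1,\dots,u_r\in F_P(\alpha)$. We claim that Step 1 in the proof of Lemma 2 remains valid with $1/\nu_0$ in place of $1/\nu$.

If not, some $I\subseteq\{y:\theta(M_y)<1/\nu_0\}$ blocks $C_\theta$ minimally. The regions of any $\nu_0$ or fewer members of $I$ share a point $u_j$ with $\theta_j>0$, so $|I|=\nu$. Choose one such point for each of the $\nu$ subsets of $I$ of size $\nu-1$, and let $C'\subseteq C_\theta$ be their convex hull. Then $I$ blocks $C'$ minimally. The chosen points have total risk at most $\nu\alpha<1$, so some region contains them all and hence contains $C'$. This gives $\nu_0\ge\nu$, a contradiction.

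Steps 2 and 3 now give (3) with $\nu_0$ in place of $\nu$. Integration yields $H_P(\alpha)\le\nu_0\alpha$. Q.E.D.

### EC.1.6. Proof of Theorem 2

*Cost and risk.* The $w_{\xi i}$ are lower bounds on the weights, so every feasible point of (2) lies in every $G_\xi$. Hence (5) is feasible and $L(\hat z)\le L^*(\alpha)$.

Fix $\xi$ and write $\hat z$ as a convex combination of points $z^j\in G_\xi$. Apply Lemma 2 with $u_j=T_\xi z^j$ and $m=T_\xi\hat z$. Multiplying (3) at $y_{\xi i}$ by $w_{\xi i}$ and summing gives

$$\sum_iw_{\xi i}\,\mathbb I\{T_\xi\hat z\notin S(y_{\xi i})\}\le\nu\alpha.$$

The actual weights are at most $\Gamma w_{\xi i}$, so the risk is at most $\nu\Gamma\alpha$. If $\Gamma=1$, then $T_\xi\hat z\in\operatorname{conv}F_{P^\xi}(\alpha)$, which gives the bound $H_{P^\xi}(\alpha)$.

*Linear optimization over one set.* Fix $\xi$ and omit it. Given a rational vector $\kappa$, order points lexicographically by $\kappa^\top z$ and then by their coordinates. Denote the strict order by $\prec$. For a set $J$ of scenario indices, let

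$$Q_J=\{z\in\mathcal Z:Tz\in S(y_i)\text{ for all }i\in J\}.$$

If $Q_J$ is nonempty, let $z_J$ be its least point. Linear programming finds $z_J$ in polynomial time.

The set $G$ is a finite union of polytopes $Q_J$. If it is nonempty, let $z^*$ be its least point, and let $I$ index the scenarios that $z^*$ satisfies. Then $Q_I\subseteq G$, so $z_I=z^*$. Choose a minimal $J\subseteq I$ with $z_J=z^*$. We claim that $|J|\le\nu$, and may assume $J\ne\emptyset$.

By minimality, $z_{J\setminus\{i\}}\prec z^*$ for each $i\in J$. The set $\{z:z\prec z^*\}$ is convex, so

$$C=\operatorname{conv}\{z_{J\setminus\{i\}}:i\in J\}\subseteq\mathcal Z$$

is disjoint from $Q_J$. The scenarios in $J$ therefore block $TC$. They do so minimally, because $Tz_{J\setminus\{i\}}$ lies in all their regions except the $i$-th. This proves the claim.

To find $z^*$, compute $z_J$ for each of the at most $(k+1)^\nu$ sets with $|J|\le\nu$, and return the least of these points that belongs to $G$. If none does, $G$ is empty. This minimizes $\kappa^\top z$ over $\operatorname{conv}G$.

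*Solving (5).* Each vertex of $\operatorname{conv}G_\xi$ is a vertex of some $Q_J$, so its encoding length is polynomial in the input size. The optimization routine therefore yields a separation routine for $\operatorname{conv}G_\xi$, and this polytope has polynomial facet complexity. Introduce an epigraph variable for each maximum in $L$. Problem (5) becomes linear optimization over a polyhedron of polynomial facet complexity. We separate over it by checking the epigraph inequalities and each of the $\Xi$ hulls. A second use of the equivalence solves (5) with polynomially many calls to the enumeration above. Q.E.D.

### EC.1.7. Proof of Theorem 3

*Constants.* Since $\beta<H_P(\alpha)$, some convex combination of points of $F_P(\alpha)$ has risk above $\beta$. By lower semicontinuity, so do all nearby points of $\mathcal U$. Perturb the points within $F_P(\alpha)$, and perturb the coefficients, to make them rational. Then repeat points to make the coefficients equal. We obtain rational $v_1,\dots,v_r\in F_P(\alpha)$ with mean $m$, and a rational $\rho>0$, such that

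$$u\in\mathcal U,\quad V_P(u)\le\beta\qquad\Longrightarrow\qquad\|u-m\|_2\ge\rho. \tag{EC.3}$$

Let $\sigma^2=\frac1r\sum_j\|v_j-m\|_2^2$. Since $\alpha\le\beta$, we have $\sigma^2\ge\rho^2$. Put $\tau=\eta\rho^2/\sigma^2\in(0,1)$, and let $R$ be the corresponding Label Cover alphabet size. None of these constants depends on the input.

*Construction.* Given a Label Cover instance, let $z$ consist of one vector $z^a\in\Delta_R$ for each vertex $a\in A\cup A'$. Define $\mathcal Z$ by the equations

$$z^b(\ell')=\sum_{\ell:\,\pi_{ab}(\ell)=\ell'}z^a(\ell)\qquad(ab\in E,\ \ell'\in[R]). \tag{EC.4}$$

For each $a\in A$ and each function $h:[R]\to[r]$, introduce one chance constraint with

$$T_{a,h}z=\sum_{\ell=1}^Rz^a(\ell)\,v_{h(\ell)}\in\mathcal U.$$

There are $\Xi=|A|r^R$ constraints, so the construction takes polynomial time.

*Satisfiable instances.* If a labeling satisfies all edges, let each $z^a$ be the point mass at the label of $a$. Then (EC.4) holds. Every $T_{a,h}z$ is one of the points $v_j\in F_P(\alpha)$, so case (a) holds.

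*Instances of value at most $\tau$.* Let $z\in\mathcal Z$. Draw the label of each vertex $a$ independently from $z^a$. By (EC.4), $z^b(\pi_{ab}(\ell))\ge z^a(\ell)$. The edge $ab$ is therefore satisfied with probability

$$\sum_\ell z^a(\ell)\,z^b(\pi_{ab}(\ell))\ge\|z^a\|_2^2.$$

The expected fraction of satisfied edges is at most $\tau$. Since all vertices of $A$ have the same degree,

$$\frac1{|A|}\sum_{a\in A}\|z^a\|_2^2\le\tau.$$

For uniformly random $h$, the vectors $v_{h(\ell)}-m$ are independent and have mean zero. Hence

$$\mathbb E_h\|T_{a,h}z-m\|_2^2=\sigma^2\|z^a\|_2^2.$$

By Markov's inequality, the fraction of pairs $(a,h)$ with $\|T_{a,h}z-m\|_2\ge\rho$ is at most $\sigma^2\tau/\rho^2=\eta$. By (EC.3), case (b) holds.

*Algorithms.* Given a polynomial-time $(\alpha,\beta)$-algorithm, run it on this instance with $L=0$, stopping at its time bound. Accept if it returns $z\in\mathcal Z$ with $\|T_{a,h}z-m\|_2\ge\rho$ for all $(a,h)$. By (EC.3), this accepts every satisfiable instance. By the preceding bound, it rejects every instance of value at most $\tau$. Hence P = NP. Q.E.D.

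### EC.1.8. Proof of Theorem 4

If $\beta\ge\nu\Gamma\alpha$, apply Theorem 2.

If $\alpha\le\beta<\nu\Gamma\alpha$, use the law (EC.2) in every constraint. It satisfies Assumption 3 with $w_i=\alpha$ for $i\in[\nu]$ and $w_0=1-\nu\Gamma\alpha$. Its risk function is

$$V_P(u)=\alpha\big(1+(\Gamma-1)\,\mathbb I\{u\in B\}\big)\sum_{i=1}^\nu\mathbb I\{u\notin S(y_i)\}.$$

This is a product of bounded, nonnegative, lower semicontinuous functions, so it is lower semicontinuous. Since $\nu\Gamma>1$, the set $F_P(\alpha)$ consists of the points of $\mathcal U\setminus B$ that miss at most one $S(y_i)$. This is a finite union of rational polyhedra, so Theorem 3 applies.

When $\Gamma=1$, choose $k$ with $k\alpha$ an integer. The law is then uniform on a cluster containing $k\alpha$ copies of each $y_i$ and $k(1-\nu\alpha)$ copies of $y_0$.

Finally, let $\Gamma=1$ and drop Assumption 2 and (4). The last assertion of Theorem 2 and Proposition 1 give the upper bound. The maximizing laws in the proof of Proposition 1 have rational weights, and their feasible sets are finite unions of rational polyhedra. Theorem 3 gives the lower bound. Q.E.D.

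### EC.1.9. Proof of Proposition 2

Every truly feasible decision has estimated risks at most $\alpha+\varepsilon$, so it is feasible for one of the relaxations. The selected decision has no greater estimated cost. Using the objective error twice and taking the infimum gives the cost bound.

At the selected entry of $\mathcal Z_1$, every point of $G_\xi$ has true risk at most $\alpha+2\varepsilon$ in constraint $\xi$. Thus $T_\xi\hat z\in\operatorname{conv}F_{P^\xi}(\alpha+2\varepsilon)$. Definition 3 and Theorem 1 give the risk bounds. Q.E.D.

### EC.1.10. Proof of Proposition 3

*Part 1.* In a witness, $u_j\notin S(y_j)$, since otherwise $S(y_j)$ would contain every $u_i$ and hence $m$. But $u_j\in S(y_i)$ for $i\ne j$. The regions of a witness are therefore pairwise incomparable, and Lemma 1 gives $\nu\le w$.

*Part 2.* In any finite set of demand vectors, keep one that maximizes each coordinate. This leaves the intersection of the regions unchanged, so $\nu\le J$. The choices $d_i=e_i$, $u_j=\mathbf 1-e_j$ and $m=(1-1/J)\mathbf 1$ form a witness of size $J$.

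*Part 3.* The choices $y_i=e_i$, $u_j=\mathbf 1+e_j$ and $m=(1+1/n)\mathbf 1$ form a witness of size $n$.

Suppose a witness had size $r>n$. Linear dependence gives disjoint sets $I,I'\subseteq[r]$, not both empty, and positive coefficients $a_i$ with

$$g:=\sum_{i\in I}a_iy_i=\sum_{i\in I'}a_iy_i.$$

Name the sets so that $a:=\sum_{i\in I}a_i\ge\sum_{i\in I'}a_i$. Then $I\ne\emptyset$. Each $j$ lies outside $I$ or outside $I'$, and the corresponding expression for $g$ shows that $g^\top u_j\le a$. Hence $g^\top m\le a$. But $y_i^\top m>1$ for all $i$, so $g^\top m>a$, a contradiction. Q.E.D.
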